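\documentclass[10pt]{article}
\usepackage[textheight=23cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\Om}{\bar{\Omega}}
\newcommand{\spt}{\operatorname{spt}}

\title{Deterministic mean field games of controls with state constraints:\\
regular mild solutions under a solvability condition at the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order mean field games of controls whose players choose their velocities and must stay in the closure of a bounded $\mathcal C^{1,1}$ domain. The Lagrangian is uniformly convex, it grows quadratically with bounds independent of the joint law of states and controls, and its velocity gradient is locally Lipschitz. Graber and Mayorga constructed mild solutions, with Lipschitz controls, when the dependence on the law is small. We replace smallness by a static condition that forbids, quantitatively, a collective rebound from the boundary. Under this condition mild solutions exist for every initial distribution, they solve the associated system of partial differential equations up to the boundary, and every equilibrium with measurable controls has Lipschitz controls. In dimension at least two, the condition is also necessary for the last property to persist under small perturbations of the interaction. An example shows that the solvability condition of the unconstrained theory does not guarantee a mild solution.
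\end{abstract}

\tableofcontents

\section{Introduction}

In a mean field game \cite{LL07,HMC06}, each member of a continuum of players optimizes against the statistics of the population. We consider a deterministic game on the closure of a bounded domain $\Omega\subset\R^d$. A player who anticipates a flow $(\nu_t)_{0\le t\le T}$ of joint distributions of positions and velocities solves
\begin{equation}\label{eq:control}
\inf\Big\{\int_0^T l(t,x(t),\dot x(t),\nu_t)\,dt+l_T(x(T),\nu_T)\ \Big|\ x(0)=x_0,\ x(t)\in\Om\text{ for all }t\Big\}.
\end{equation}
The flow is in equilibrium if it is reproduced by optimal trajectories whose initial points have a prescribed law $m_0$. Since $\nu_t$ records velocities, this is a \emph{mean field game of controls} \cite{GV16,CL18}. With $h(t,x,p,\nu):=\sup_v\{p\cdot v-l(t,x,v,\nu)\}$, the value function $V$ and the distribution of states $m_t$ formally satisfy
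\begin{equation}\label{eq:system}
\begin{cases}
-\partial_tV+h(t,x,-DV,\nu_t)=0, & V(T,\cdot)=l_T(\cdot,\nu_T),\\
\partial_tm_t+\nabla\cdot\big(m_tD_ph(t,x,-DV,\nu_t)\big)=0, & m_t|_{t=0}=m_0,\\
\nu_t=\big(I,D_ph(t,\cdot,-DV,\nu_t)\big)_\#m_t.
\end{cases}
\end{equation}
The last line is an implicit equation for $\nu_t$. Without constraints, one usually assumes, or deduces from monotonicity or a contraction property, that
\begin{equation}\label{eq:static}
\nu=\Law\big(X,D_ph(t,X,P,\nu)\big)
\end{equation}
determines $\nu$ in a stable way from the random position $X$ and momentum $P$. Here $\Law$ denotes the law. See \cite{GV16,CL18,Kob22} and the recent study \cite{LLLM26}.

For state constraints and interaction through positions only, mild solutions were introduced in \cite{CC18}, their regularity was studied in \cite{CCC18}, and they were linked to the differential equations in \cite{CCC21}. Graber and Mayorga \cite{GM} proposed to carry out these three steps for games of controls, and took the first one. They proved that mild solutions, built on trajectories with Lipschitz velocity, exist if $\partial\Omega$ is $\mathcal C^3$ and the Lipschitz constant $c_1$ of the data with respect to $\nu$ lies below a threshold that depends on $T$, $\Omega$ and the other constants. They asked whether a linear smallness condition, or a solvability condition like that of the unconstrained theory, could be used instead.

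We show that a solvability condition can indeed be used, provided that it takes the boundary into account. Along an optimal path, the constraint acts on the momentum by outward normal impulses. If $\nu_t$ is continuous, such an impulse increases the outward velocity, so it cannot be concentrated at one instant. In a game of controls, however, the impulses also change $\nu_t$, and this change may turn the players back into the domain. A group of players may thus rebound simultaneously, each of them optimally. Our condition excludes this.

\subsection*{Main results}

Let $\partial\Omega$ be of class $\mathcal C^{1,1}$, with outward normal $\nn$, and let $l$, $l_T$ satisfy hypotheses (L-i)--(L-iii) and (T) of Section \ref{sec:hyp}. These are weaker than the standing hypotheses of \cite{GM} and involve no smallness. An \emph{impact} is an instantaneous change of the velocities of the population from $U^-$ to $U^+$, at fixed positions $X$, together with an impulse $\lambda\ge0$ that acts only on players who are on $\partial\Omega$ and satisfy $\nn\cdot U^-\ge0\ge\nn\cdot U^+$. Writing $\nu^\pm=\Law(X,U^\pm)$ and $\dd$ for the $1$-Wasserstein distance, we define the \emph{margin}
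\[
\alpha(l):=\inf_{\text{impacts}}\frac{\|D_vl(t,X,U^+,\nu^+)-D_vl(t,X,U^-,\nu^-)-\lambda\nn(X)\|_\infty}{\dd(\nu^-,\nu^+)}
\]
(Definition \ref{def:margin}). Allowing only $\lambda=0$ gives a number $\alpha_0(l)\ge\alpha(l)$, whose positivity expresses the Lipschitz solvability of \eqref{eq:static}. We prove the following.
\begin{quote}
\textit{If $\alpha(l)>0$, then for every $m_0\in\PP(\Om)$ there is a mild solution, carried by trajectories with uniformly Lipschitz velocities (Theorem \ref{thm:existence}). Every equilibrium with merely measurable velocities has the same regularity (Theorem \ref{thm:regularity}). Every mild solution solves \eqref{eq:system}: for $0<t<T$ its value function is differentiable on the support of the population, boundary points included, and $DV$ is locally $\frac12$-H\"older continuous there (Theorem \ref{thm:pde}).}
\end{quote}
The margin is positive if $cc_1<1$, where $1/c$ is the convexity constant of $l$; this covers the range of \cite{GM}. It is also positive for monotone interactions of any size, and for a class of non-reciprocal alignment interactions of any size that need not be monotone (Proposition \ref{prop:examples}).

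Two further results describe how sharp the condition is.
\begin{enumerate}[(a)]
\item If $d\ge2$, then $\alpha(l)$ is exactly the distance from $l$ to the Lagrangians that admit an equilibrium with a jump. Distance is measured by the Lipschitz constant in $\nu$ of the change in $D_vl$, with no smallness asked of the dependence on $(t,x)$ (Theorem \ref{thm:radius}).
\item There is an explicit family $(l_k)_{k\ge0}$ in the plane with $\alpha_0(l_k)>0$ for all $k$, for which mild solutions exist for all domains, horizons and data if and only if $k<1$. Our existence theorem covers this whole range (Theorem \ref{thm:example}).
\end{enumerate}
We do not claim that $\alpha(l)>0$ is necessary for the existence of a mild solution for each individual $l$.

\subsection*{Comparison with earlier work}

The argument of \cite{GM} looks for a class of $\mathcal C^{1,1}$ paths that is preserved by best responses, and smallness is what makes the class invariant. We estimate only the equilibria. The fixed point is found among momenta of bounded variation, where no smallness is needed. We then show that the flow of an equilibrium has bounded variation, that it has no jumps, and, by differentiating with respect to its own variation, that it is Lipschitz.

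The idea of posing the fixed-point problem for laws of state--costate paths is taken from Bonnans, Gianatti and Pfeiffer \cite{BGP23}. They treat a monotone price interaction and mixed constraints, under a qualification condition that excludes pure state constraints. Deterministic games with pairwise velocity interactions are solved in \cite{SS21,MPS26} by minimizing a potential. Ergodic second-order games of controls with state constraints are studied in \cite{GR26}.

The condition $\alpha(l)>0$ is modelled on the strictly semimonotone, or completely-$\mathcal S$, matrices of complementarity theory \cite{CPS92}, which govern oblique reflection in an orthant \cite{BEK91,TW93}. Statement (a) has the form of the radius theorems of \cite{DLR03}. Lemma \ref{lem:bv} is a version for measures of the classical bound on the multiplier of a state constraint \cite{Hag79,CCC18}. Theorem \ref{thm:pde} extends the main result of \cite{CCC21} to games of controls. The upper estimate of order $3/2$ in its proof is the analogue of \cite[Theorem 3.1]{CCC21}, and we pair it with a lower estimate in the spirit of Mather's graph theorem \cite{Mat91}.

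\section{Preliminaries}

\subsection{Notation and hypotheses}\label{sec:hyp}

For a complete separable metric space $\mathcal S$, we write $\PP(\mathcal S)$ for the Borel probability measures with finite first moment, and $\dd$ for the $1$-Wasserstein distance. This space is complete, and it is compact if $\mathcal S$ is. If $\eta^k\to\eta$, each point of $\spt\eta$ is a limit of points of $\spt\eta^k$ \cite[Proposition 5.1.8]{AGS08}.

Fix $T>0$ and a bounded domain $\Omega\subset\R^d$ with $\mathcal C^{1,1}$ boundary, and put $M:=\Om\times\R^d$. Let $b:\R^d\to\R$ have bounded Lipschitz gradient, be negative in $\Omega$ and positive outside $\Om$, and agree with the oriented distance near $\partial\Omega$. Set $\nn:=Db$. Then $|\nn|=1$ near $\partial\Omega$ and
\begin{equation}\label{eq:taylorb}
|b(x+\xi)-b(x)-\nn(x)\cdot\xi|\le C|\xi|^2 .
\end{equation}
Any two sufficiently close points $y,z\in\Om$ are joined by a $\mathcal C^1$ arc $\zeta:[0,1]\to\Om$ with
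\begin{equation}\label{eq:arc}
|\zeta'(r)-(z-y)|\le C|z-y|^2,\qquad 0\le r\le1 .
\end{equation}
Indeed, away from $\partial\Omega$ take a segment, and near $\partial\Omega$ take a segment in a $\mathcal C^{1,1}$ chart that flattens the boundary. Then $\zeta'$ has mean $z-y$ and oscillation $O(|z-y|^2)$.

The costs $l:[0,T]\times\R^d\times\R^d\times\PP(M)\to\R$ and $l_T:\R^d\times\PP(M)\to\R$ are assumed throughout to satisfy the following, for some constants $c\ge1$ and $C_0>0$.
\begin{enumerate}
\item[(L-i)] The functions $l$, $D_xl$, $D_vl$ are continuous, and
\[
|l(t,x,0,\nu)|+|D_vl(t,x,0,\nu)|\le C_0,\qquad |D_xl(t,x,v,\nu)|\le C_0(1+|v|^2).
\]
\item[(L-ii)] The function $l$ is $\mathcal C^2$ in $v$, and $\frac1cI_d\le D^2_{vv}l\le cI_d$.
\item[(L-iii)] $|D_vl(t,x,v,\nu)-D_vl(s,y,v,\nu')|\le C_0(1+|v|)\big(|t-s|+|x-y|+\dd(\nu,\nu')\big)$.
\item[(T)] The function $l_T$ is continuous, it is $\mathcal C^1$ in $x$, and $|l_T|+|Dl_T|\le C_0$.
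\end{enumerate}
The data of \cite{GM} satisfy these hypotheses once they are extended to $x\in\R^d$ by the cutoff of \cite[Section 3.1]{GM}. A constant is \emph{structural} if it depends only on $T$, $\Omega$, $c$ and $C_0$.

By (L-i) and (L-ii), with $C$ structural,
\begin{equation}\label{eq:growth}
\tfrac1{4c}|v|^2-C\le l\le C(1+|v|^2),\qquad |D_vl|\le C(1+|v|).
\end{equation}
The map $p\mapsto D_ph(t,x,p,\nu)$ is the inverse of $v\mapsto D_vl(t,x,v,\nu)$. It is therefore $c$-Lipschitz and, omitting $(t,x,\nu)$,
\begin{equation}\label{eq:h}
|D_ph(p)|\le c(C_0+|p|),\qquad \big(D_ph(p)-D_ph(q)\big)\cdot(p-q)\ge\tfrac1c|p-q|^2 .
\end{equation}
If $v=D_ph(t,x,p,\nu)$ and $v'=D_ph(s,y,p,\nu')$, then $|v-v'|\le c|D_vl(t,x,v',\nu)-D_vl(s,y,v',\nu')|$. So by (L-iii), \emph{$D_ph$ is Lipschitz in all its variables when $p$ is bounded}. We use this often without mention.

\subsubsection{Flows and paths}

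A \emph{flow} is a Borel map $\nu:[0,T]\to\PP(M)$. A function $g\in\mathcal C^1(\R^d)$ is an \emph{admissible terminal cost} if $|g|+|Dg|\le C_0$. A path $x\in AC([t_0,T];\Om)$ is \emph{optimal for $(\nu,g)$} if it minimizes
\[
J[x;\nu,g]:=\int_{t_0}^Tl(t,x(t),\dot x(t),\nu_t)\,dt+g(x(T))
\]
among all paths in $AC([t_0,T];\Om)$ with the same initial point. Unless stated otherwise, $t_0=0$.

For $K=(K_1,K_2)$, let $\Gamma^K$ be the set of $x\in\mathcal C^1([0,T];\Om)$ with $|\dot x|\le K_1$ and $\operatorname{Lip}(\dot x)\le K_2$. It is compact in the $\mathcal C^1$ topology, which agrees on it with the uniform topology. We set $e_t(x):=(x(t),\dot x(t))$.

\subsection{Constrained minimizers for a measurable flow}

The following bounds do not involve the time regularity of the flow.

\begin{lemma}\label{lem:first}
There is a structural constant $R$ with the following property. Let $\nu$ be a flow, $g$ an admissible terminal cost and $t_0\in[0,T)$. Every point of $\Om$ is the initial point of an optimal path on $[t_0,T]$. If $x$ is optimal and $Z:=\{t\mid x(t)\in\partial\Omega\}$, there is a measure $\mu\ge0$ on $(t_0,T]$, carried by $Z$, such that the right-continuous function
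\begin{equation}\label{eq:p}
p(t):=-Dg(x(T))-\int_t^TD_xl(s,x,\dot x,\nu_s)\,ds-\int_{(t,T]}\nn(x(s))\,\mu(ds)
\end{equation}
satisfies $\dot x(t)=D_ph(t,x(t),p(t),\nu_t)$ a.e. The quantities $\|\dot x\|_\infty$, $\|p\|_\infty$, the variation of $p$ and the mass of $\mu$ are at most $R$.
\end{lemma}

\begin{proof}
The integrand is a Carath\'eodory function, convex in $v$, and satisfies \eqref{eq:growth}. The direct method therefore gives a minimizer. Comparison with a constant path shows that every minimizer satisfies $\int|\dot x|^2\le C$.

\textit{Step 1 (the multiplier).} Let $N:=\nn(x(\cdot))\in H^1$. For $\xi\in H^1$ vanishing near $t_0$, the derivative of $J$ at $x$ in the direction $\xi$ is
\[
\Lambda(\xi)=\int_{t_0}^T\big(D_xl\cdot\xi+D_vl\cdot\dot\xi\big)\,dt+Dg(x(T))\cdot\xi(T).
\]
Suppose that $N\cdot\xi\le0$ in a neighbourhood of $Z$, and let $\theta>0$. By \eqref{eq:taylorb}, the path $x+\epsilon(\xi-\theta|\xi|N)$ stays in $\Om$ for small $\epsilon>0$. Thus $\Lambda(\xi-\theta|\xi|N)\ge0$, and letting $\theta\to0$ gives $\Lambda(\xi)\ge0$.

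It follows that $\varphi\mapsto-\Lambda(\varphi N)$ is a positive linear functional on scalar test functions, and that it vanishes when $\varphi=0$ near $Z$. It is represented by a Radon measure $\mu\ge0$ on $(t_0,T]$, carried by $Z$. For any $\xi$, the field $\xi-(\xi\cdot N)N$ is orthogonal to $N$ near $Z$, so $\Lambda$ vanishes on it. Hence $\Lambda(\xi)=-\int\xi\cdot N\,d\mu$. Writing $\xi$ as the integral of $\dot\xi$ and using Fubini's theorem, we get $D_vl(t,x,\dot x,\nu_t)=p(t)$ a.e.

\textit{Step 2 (its mass).} Let $w(t):=\mu((t,T])$. Since $|N|=1$ on $Z$, the terms containing $\mu$ cancel when we differentiate
\[
p-(p\cdot N)N\qquad\text{and}\qquad p\cdot N+w .
\]
These two functions are therefore locally absolutely continuous on $(t_0,T]$. Their derivatives are bounded by $C(1+|\dot x|^2)$, because $|p|+|\dot N|\le C(1+|\dot x|)$ a.e. Their values at $T$ are bounded by $C$. So both are bounded by a structural constant, and the same is true of $p+wN$. By \eqref{eq:h}, at almost every time at which $|N|=1$,
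\[
\frac{d}{dt}b(x(t))=N\cdot D_ph\big(t,x,(p+wN)-wN,\nu_t\big)\le C_1-\frac{w(t)}c ,
\]
with $C_1$ structural. If some $s\in Z\cap(t_0,T]$ had $\mu([s,T])>cC_1$, then $b(x(\cdot))$ would be strictly decreasing just before $s$. This is impossible, because $b(x(\cdot))\le0=b(x(s))$. Hence $\mu$ has mass at most $cC_1$. The remaining bounds follow from \eqref{eq:p} and \eqref{eq:h}.
\end{proof}

We call $p$ the \emph{momentum} of $x$. Since $x$ is Lipschitz and $\mu$ has bounded mass, \eqref{eq:p} gives
\begin{equation}\label{eq:increment}
\big|p(t)-p(s)-\mu((s,t])\,\nn(x(s))\big|\le C(t-s),\qquad s<t,
\end{equation}
with $C$ structural.

\begin{lemma}\label{lem:stability}
Let $\nu^k,\nu$ be flows with $\int_0^T\dd(\nu^k_t,\nu_t)\,dt\to0$, and let $g_k,g$ be admissible terminal costs with $g_k\to g$ uniformly on $\Om$. If $x_k$ is optimal for $(\nu^k,g_k)$ and $x_k\to x$ in $W^{1,1}$, then $x$ is optimal for $(\nu,g)$.
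\end{lemma}

\begin{proof}
By dominated convergence along subsequences, $J[y_k;\nu^k,g_k]\to J[y;\nu,g]$ whenever $y_k\to y$ in $W^{1,1}$ and the $y_k$ are equi-Lipschitz paths in $\Om$. This applies to $x_k$, by Lemma \ref{lem:first}.

Let $y$ be optimal for $(\nu,g)$ with $y(0)=x(0)$, and let $\tau_k:=|x_k(0)-x(0)|$. Let $y_k$ go from $x_k(0)$ to $x(0)$ along the arc \eqref{eq:arc} during $[0,\tau_k]$, and put $y_k(t):=y(t-\tau_k)$ afterwards. These paths are equi-Lipschitz. They converge to $y$ in $W^{1,1}$, because translations are continuous in $L^1$. Passing to the limit in $J[x_k;\nu^k,g_k]\le J[y_k;\nu^k,g_k]$ proves the lemma.
\end{proof}

\section{Estimates and a solvability condition at the boundary}

The aim of this section is Theorem \ref{thm:regularity}, which places all equilibria in a single class $\Gamma^K$. We first state the condition and give examples. We then prove one estimate for a single player and one for the population, and combine them.

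\subsection{Impacts and the margin}

\begin{defn}\label{def:margin}
An \emph{impact} consists of a time $t\in[0,T]$ and bounded random variables $X\in\Om$, $U^\pm\in\R^d$, $\lambda\ge0$, on some probability space, such that
\[
X\in\partial\Omega\quad\text{and}\quad\nn(X)\cdot U^-\ge0\ge\nn(X)\cdot U^+\qquad\text{a.s. on }\{\lambda>0\}.
\]
With $\nu^\pm:=\Law(X,U^\pm)$, its \emph{residual} is
\[
\mathbf r:=D_vl(t,X,U^+,\nu^+)-D_vl(t,X,U^-,\nu^-)-\lambda\nn(X).
\]
The \emph{margin} $\alpha(l)$ is the largest $\alpha\ge0$ such that
\begin{equation}\label{eq:margin}
\alpha\,\dd(\nu^-,\nu^+)\le\|\mathbf r\|_\infty
\end{equation}
for all impacts. The \emph{free margin} $\alpha_0(l)$ is defined likewise, using only impacts with $\lambda=0$.
\end{defn}

Thus $\alpha_0(l)>0$ says that the solution of \eqref{eq:static} is unique and depends in a Lipschitz way on $P\in L^\infty$. Neither number changes if a function of $(t,x,\nu)$ is added to $l$.

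Given $t$ and bounded random variables $X,U^\pm$, let us write
\[
\Delta:=U^+-U^-,\qquad \Pi:=D_vl(t,X,U^+,\nu^+)-D_vl(t,X,U^-,\nu^-).
\]

\begin{prop}\label{prop:examples}
\leavevmode
\begin{enumerate}[(i)]
\item If $\E[\Pi\cdot\Delta]\ge\beta\,\E|\Delta|^2$ for some $\beta>0$ and all $t,X,U^\pm$, then $\alpha(l)\ge\beta$.
\item If $D_vl$ is $c_1$-Lipschitz in $\nu$ and $cc_1<1$, then (i) applies with $\beta=\frac1c-c_1$.
\item If $\int_M\big(l(t,\cdot,\cdot,\nu)-l(t,\cdot,\cdot,\nu')\big)\,d(\nu-\nu')\ge0$ for all $t$ and all compactly supported $\nu,\nu'$ with the same first marginal, then (i) applies with $\beta=\frac1c$.
\item Let $\psi\ge0$ be $\mathcal C^1$ and bounded with bounded gradient, and let $\phi:\R^d\to\R^d$ be bounded and $1$-Lipschitz. Then $\alpha(l)\ge1$ for
\[
l(t,x,v,\nu)=\tfrac12|v|^2+\tfrac12\int_M\psi(x,y)\,|v-\phi(w)|^2\,\nu(dy\,dw).
\]
\item Suppose that, for $x\in\partial\Omega$, $D_vl$ depends on $\nu$ only through its first marginal. Then $\alpha(l)\ge\alpha_0(l)/c^2$.
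\end{enumerate}
\end{prop}

\begin{proof}
Consider an impact and put $\delta:=\|\mathbf r\|_\infty$. Since $\lambda\nn(X)\cdot\Delta\le0$,
\begin{equation}\label{eq:sign}
\Pi\cdot\Delta\le\delta|\Delta|\quad\text{a.s.}
\end{equation}
Also $\dd(\nu^-,\nu^+)\le\E|\Delta|$. In case (i) we get $\beta(\E|\Delta|)^2\le\delta\,\E|\Delta|$, which gives \eqref{eq:margin}.

For (ii), note that $\Pi\cdot\Delta\ge\frac1c|\Delta|^2-c_1|\Delta|\,\E|\Delta|$. For (iii), as in \cite[Remark 2.5]{LLLM26}, uniform convexity gives, omitting $(t,X)$,
\[
\Pi\cdot\Delta\ge\tfrac1c|\Delta|^2+l(U^+,\nu^+)-l(U^-,\nu^+)+l(U^-,\nu^-)-l(U^+,\nu^-).
\]
The sum of the last four terms has nonnegative expectation.

In case (iv), let $\bar\psi:=\int\psi(X,y)\,\Law(X)(dy)$, a bounded nonnegative random variable. Then $|\Pi-(1+\bar\psi)\Delta|\le\bar\psi\|\Delta\|_\infty$, so \eqref{eq:sign} yields $|\Delta|\le\delta+\bar\psi(\|\Delta\|_\infty-|\Delta|)$ a.s. Evaluating where $|\Delta|$ is close to its essential supremum, we find $\|\Delta\|_\infty\le\delta$.

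In case (v), on $\{\lambda>0\}$ we have $\frac1c|\Delta|^2\le\Pi\cdot\Delta$ and $|\Pi|\le c|\Delta|$, so $|\Pi|\le c^2\delta$ by \eqref{eq:sign}. Elsewhere $|\Pi|\le\delta$. Hence $\alpha_0(l)\,\dd(\nu^-,\nu^+)\le c^2\delta$.
\end{proof}

\begin{remark}
The threshold in \cite[Corollary 3.5]{GM} is $1/(K_1+K_2)$ with $K_1>c$, so that case is contained in (ii). In (iv) the kernel need be neither small nor symmetric, and the hypothesis of (i) can fail. For instance, let $X$ take two values $x_1,x_2$ with equal probabilities, let $\psi(x_1,x_2)=12$ and $\psi(x_2,x_1)=0$, and let $\phi$ be the identity near $0$. For small velocities with $\Delta_2=2\Delta_1$, one finds $\E[\Pi\cdot\Delta]=-\frac12|\Delta_1|^2$.
\end{remark}

\subsection{Estimates for one player and for the population}

The first estimate says that an optimal velocity is as regular as the flow.

\begin{lemma}\label{lem:bv}
Let $\nu$ be a flow and $\sigma$ a finite measure on $(0,T)$ such that
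\begin{equation}\label{eq:sigma}
(t-s)+\dd(\nu_s,\nu_t)\le\sigma((s,t]),\qquad0<s<t<T.
\end{equation}
Let $x$ be optimal for $(\nu,g)$, with $g$ admissible and $p,\mu,Z$ as in Lemma \ref{lem:first}. Put $u(t):=D_ph(t,x(t),p(t),\nu_t)$. Then
\begin{equation}\label{eq:contact}
\nn(x(t))\cdot u(t-)\ge0\ge\nn(x(t))\cdot u(t),\qquad t\in Z\cap(0,T),
\end{equation}
and, with $C$ structural,
\[
\mu((s,t])+|p(t)-p(s)|+|u(t)-u(s)|\le C\sigma((s,t]),\qquad0<s<t<T.
\]
\end{lemma}

\begin{proof}
The functions $\nu$, $p$ and $u$ are right-continuous with left limits, and $u=\dot x$ a.e. So $u(t-)$ and $u(t)$ are the one-sided derivatives of $x$. As $b(x(\cdot))$ is maximal on $Z$, we get \eqref{eq:contact}.

Let $s\le t$ belong to $Z\cap(0,T)$. By \eqref{eq:increment},
\[
p(t)=p(s-)+\mu([s,t])\,\nn(x(s))+O(t-s).
\]
Moreover $\dd(\nu_{s-},\nu_t)\le\sigma([s,t])$. From \eqref{eq:contact}, \eqref{eq:h} and the Lipschitz continuity of $D_ph$, we obtain
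\[
0\ge\nn(x(t))\cdot u(t)-\nn(x(s))\cdot u(s-)\ge\tfrac1c\,\mu([s,t])-C\sigma([s,t]).
\]
A compact subinterval of $(0,T)$ that meets $Z$ can be shrunk to one with endpoints in $Z$ without changing its $\mu$-measure. Hence $\mu(I)\le C\sigma(I)$ for every interval $I\subset(0,T)$. The bound for $p$ follows from \eqref{eq:increment}, and it implies the bound for $u$.
\end{proof}

The second estimate extends \eqref{eq:margin} to configurations that are close to an impact only on average.

\begin{lemma}\label{lem:compare}
Assume $\alpha(l)>0$. Let $s,t\in[0,T]$, let $(X,P)$ and $(X',P')$ be random variables in $\Om\times\bar B_R$, and suppose that
\[
U=D_ph(s,X,P,\nu),\quad\nu=\Law(X,U),\qquad U'=D_ph(t,X',P',\nu'),\quad\nu'=\Law(X',U').
\]
Let $\lambda$ be a random variable in $[0,2R]$ such that $X\in\partial\Omega$ and $\nn(X)\cdot U\ge0$ on $\{\lambda>0\}$. Then $\dd(\nu,\nu')\le C\,\E[\mathcal E]$, where
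\[
\mathcal E:=|t-s|+|X'-X|+|P'-P-\lambda\nn(X)|+\mathbf 1_{\{\lambda>0\}}\big(\nn(X')\cdot U'\big)^+
\]
and $C$ depends only on structural constants and a lower bound for $\alpha(l)$.
\end{lemma}

\begin{proof}
Put $W(a):=D_ph(s,X,P+a\nn(X),\nu')$, so that $|W(\lambda)-U'|\le C\mathcal E$. We reduce the impulse to
\[
\tilde\lambda:=\Big(\lambda-c\big(\nn(X)\cdot W(\lambda)\big)^+\Big)^+,
\]
and set $\tilde U:=W(\tilde\lambda)$ and $\tilde\nu:=\Law(X,\tilde U)$. Then $0\le\lambda-\tilde\lambda\le C\mathcal E$. Hence $|\tilde U-U'|\le C\mathcal E$ and
\[
\dd(\tilde\nu,\nu')\le C\,\E[\mathcal E].
\]
On $\{\tilde\lambda>0\}$, \eqref{eq:h} gives $\nn(X)\cdot\tilde U\le\nn(X)\cdot W(\lambda)-\frac1c(\lambda-\tilde\lambda)\le0$. Therefore $(s,X,U,\tilde U,\tilde\lambda)$ is an impact. Since $D_vl(s,X,U,\nu)=P$ and $D_vl(s,X,\tilde U,\nu')=P+\tilde\lambda\nn(X)$, its residual is
\[
D_vl(s,X,\tilde U,\tilde\nu)-D_vl(s,X,\tilde U,\nu').
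\]
By (L-iii), this is bounded a.s.\ by $C\dd(\tilde\nu,\nu')$. So $\alpha(l)\,\dd(\nu,\tilde\nu)\le C\dd(\tilde\nu,\nu')$, and the triangle inequality completes the proof.
\end{proof}

\subsection{Lipschitz bounds for all equilibria}

\begin{defn}\label{def:weak}
A \emph{weak equilibrium} with admissible terminal cost $g$ is a Borel probability measure $\eta$ on $\mathcal C([0,T];\Om)$, together with a flow $\nu$, such that $\eta$-a.e.\ path is optimal for $(\nu,g)$ and, for a.e.\ $t$, $\nu_t$ is the law of $(x(t),\dot x(t))$ under $\eta$.
\end{defn}

The terminal cost is treated as a parameter here, because measurable velocities have no value at time $T$. Every function $l_T(\cdot,\bar\nu)$ with $\bar\nu\in\PP(M)$ is allowed.

\begin{thm}[Regularity of equilibria]\label{thm:regularity}
Assume (L-i)--(L-iii) and $\alpha(l)>0$. There is $K=(K_1,K_2)$, depending only on structural constants and a lower bound for $\alpha(l)$, such that every weak equilibrium is concentrated on $\Gamma^K$.
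\end{thm}

\begin{proof}
We work under $\eta$, on a Borel set of full measure consisting of optimal paths. For $0<t<T$, let $X_t$ and $P_t$ be the position and the momentum at time $t$. The momentum is jointly measurable in time and path, since it is the limit of the averages of $D_vl(s,x,\dot x,\nu_s)$ over $[t,t+1/k]$. The set $Z$ and the measure $\mu$ depend on the path.

\textit{Step 1 (the flow has bounded variation).} By Fubini's theorem,
\begin{equation}\label{eq:consistent}
\nu_t=\Law(X_t,U_t),\qquad U_t:=D_ph(t,X_t,P_t,\nu_t),
\end{equation}
for all $t$ in a set $D\subset(0,T)$ of full measure. Lemma \ref{lem:compare} with $\lambda=0$ gives
\[
\dd(\nu_s,\nu_t)\le C\big(|t-s|+\E|P_t-P_s|\big),\qquad s,t\in D.
\]
Each momentum is right-continuous and has variation at most $R$. So $\nu|_D$ is right-continuous and has bounded variation. Extending it by right limits changes $\nu$ only on a null set, and hence changes no cost. We may thus assume that $\nu$ is right-continuous with bounded variation on $(0,T)$. Then \eqref{eq:consistent} holds for all $t\in(0,T)$, and also for the left limits.

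Let $\sigma$ be the sum of Lebesgue measure and the variation measure of $\nu$. It satisfies \eqref{eq:sigma}, and its atoms are the jump times of $\nu$.

\textit{Step 2 (there are no jumps).} Fix $t\in(0,T)$. Apply Lemma \ref{lem:compare}, with $s=t$, to $(X_t,P_{t-},\nu_{t-})$ and $(X_t,P_t,\nu_t)$, taking $\lambda:=|P_t-P_{t-}|=\mu(\{t\})$. By \eqref{eq:p} and \eqref{eq:contact}, its hypotheses hold and $\mathcal E=0$. Thus $\nu_{t-}=\nu_t$.

So $\sigma$ has no atoms. By Lemma \ref{lem:bv}, $U$ is continuous along every path, and
\[
B_t:=\nn(X_t)\cdot U_t
\]
vanishes for $t\in Z\cap(0,T)$.

\textit{Step 3 (differentiation with respect to $\sigma$).} The function $t\mapsto\sigma((0,t])$ is continuous and strictly increasing. Its inverse $\tau:(0,S)\to(0,T)$, where $S:=\sigma((0,T))$, is $1$-Lipschitz, and so is $\nu\circ\tau$. By Lemma \ref{lem:bv}, $B\circ\tau$ is $C$-Lipschitz along every path.

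Let $r\in(0,S)$ and, for large $k$, let $s:=\tau(r)$ and $t:=\tau(r+1/k)$. Apply Lemma \ref{lem:compare} to $(X_s,P_s,\nu_s)$ and $(X_t,P_t,\nu_t)$, with
\[
\lambda:=\mathbf 1_{\{s\in Z\}}\big((P_t-P_s)\cdot\nn(X_s)\big)^+ .
\]
This is allowed because $B_s=0$ when $s\in Z$. Call the resulting error $\mathcal E_k(r)$. If $s\in Z$, then $\lambda\nn(X_s)$ is the point of the half-line $\R_+\nn(X_s)$ nearest to $P_t-P_s$. Therefore \eqref{eq:increment} gives
\begin{equation}\label{eq:error}
\mathcal E_k(r)\le C(t-s)+C\,\mathbf 1_{\{s\notin Z\}}\,\mu((s,t])+\mathbf 1_{\{s\in Z\}}\,|B_t-B_s| .
\end{equation}
In particular $k\mathcal E_k(r)\le C$, by Lemma \ref{lem:bv}.

Now fix a path. The second term on the right of \eqref{eq:error} is zero for large $k$, because $Z$ is closed and carries $\mu$. The Lipschitz function $B\circ\tau$ vanishes on $\tau^{-1}(Z)$, so its derivative vanishes a.e.\ on that set. Hence the third term is $o(1/k)$ for a.e.\ $r$. It follows that
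\[
\limsup_{k\to\infty}k\mathcal E_k(r)\le C\tau'(r)\qquad\text{for a.e. }r .
\]
By Fubini's theorem, for a.e.\ $r$ this inequality holds $\eta$-a.s. Since $k\mathcal E_k(r)$ is bounded, Fatou's lemma and Lemma \ref{lem:compare} yield
\[
\limsup_{k\to\infty}k\,\dd\big(\nu_{\tau(r)},\nu_{\tau(r+1/k)}\big)\le C\tau'(r)\qquad\text{for a.e. }r .
\]
For fixed $r_0$, the Lipschitz function $r\mapsto\dd(\nu_{\tau(r_0)},\nu_{\tau(r)})$ thus has derivative at most $C\tau'$ a.e. Integrating, we get $\dd(\nu_s,\nu_t)\le C(t-s)$ for $0<s<t<T$.

\textit{Step 4 (conclusion).} We can now apply Lemma \ref{lem:bv} again, with $(1+C)\,dt$ in place of $\sigma$. It shows that every optimal velocity is Lipschitz, with a constant $K_2$ of the stated kind. We take $K_1:=R$.
\end{proof}

\section{Mild solutions: existence and the differential equations}

\begin{defn}\label{def:mild}
Let $m_0\in\PP(\Om)$. A \emph{constrained equilibrium} is a measure $\eta\in\PP(\Gamma^K)$, for some $K$, such that $x(0)$ has law $m_0$ and $\eta$-a.e.\ path is optimal for $(\nu,l_T(\cdot,\nu_T))$, where $\nu_t:=(e_t)_\#\eta$. A pair
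\[
(V,m)\in\mathcal C([0,T]\times\Om)\times\mathcal C([0,T];\PP(\Om))
\]
is a \emph{mild solution} if, for some constrained equilibrium, $m_t$ is the first marginal of $\nu_t$ and
\[
V(t,x)=\inf\Big\{\int_t^Tl(s,\gamma,\dot\gamma,\nu_s)\,ds+l_T(\gamma(T),\nu_T)\ \Big|\ \gamma\in AC([t,T];\Om),\ \gamma(t)=x\Big\}.
\]
\end{defn}

These are the notions of \cite[Definitions 4.1 and 4.9]{GM}, except that $K$ is not prescribed. We require optimality among all admissible paths, which in the setting of \cite{GM} is equivalent to optimality in $\Gamma^K$ \cite[Lemma 4.2]{GM}. By Lemma \ref{lem:stability}, \emph{every} path in the support of a constrained equilibrium is optimal.

\subsection{The fixed-point mapping}

\begin{lemma}\label{lem:static}
Assume $\alpha(l)>0$. For $t\in[0,T]$ and $\pi\in\PP(\Om\times\bar B_R)$, there is a unique $\nu=\mathcal N(t,\pi)\in\PP(M)$ that solves \eqref{eq:static} when $\Law(X,P)=\pi$. The map $\mathcal N$ is Lipschitz.
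\end{lemma}

\begin{proof}
By \eqref{eq:h}, the right-hand side of \eqref{eq:static} maps the compact convex set $\PP(\Om\times\bar B_{c(C_0+R)})$ continuously into itself. The Schauder--Tychonoff theorem gives a solution. Uniqueness and the Lipschitz bound follow from Lemma \ref{lem:compare}, with $\lambda=0$ and an optimal coupling.
\end{proof}

We use the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB06}: a set-valued map from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex. To obtain a closed graph, we first average the measure in the terminal cost.

\begin{lemma}\label{lem:weak}
Assume $\alpha(l)>0$, and let $m_0\in\PP(\Om)$ and $0<\epsilon<T$. There is a weak equilibrium $(\eta,\nu)$ with initial law $m_0$ and terminal cost $l_T\big(\cdot,\frac1\epsilon\int_{T-\epsilon}^T\nu_t\,dt\big)$.
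\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of pairs $(x,p)$ in which $x:[0,T]\to\Om$ is $R$-Lipschitz and $p:(0,T)\to\bar B_R$ is right-continuous with variation at most $R$. By the theorems of Arzel\`a--Ascoli and Helly, $\mathcal Y$ is compact for the distance $\|x-x'\|_\infty+\|p-p'\|_{L^1}$. Let $\mathcal Q$ be the set of $Q\in\PP(\mathcal Y)$ under which $x(0)$ has law $m_0$. It is a nonempty, convex, weakly-$*$ compact subset of $\mathcal C(\mathcal Y)'$.

For $Q\in\mathcal Q$ and $0<t<T$, let $Q_t$ be the law of $(x(t),p(t))$. It is right-continuous in $t$. Define
\[
\nu^Q_t:=\mathcal N(t,Q_t),\qquad g^Q:=l_T\Big(\cdot,\frac1\epsilon\int_{T-\epsilon}^T\nu^Q_t\,dt\Big).
\]
Coupling $Q$ and $Q'$ shows that $\int_0^T\dd(Q_t,Q'_t)\,dt\le(1+T)\dd(Q,Q')$. So if $Q^k\to Q$, then $\int_0^T\dd(\nu^{Q^k}_t,\nu^Q_t)\,dt\to0$ by Lemma \ref{lem:static}, and $g^{Q^k}\to g^Q$ uniformly on $\Om$ by (T).

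Let $\mathcal G(Q)$ be the set of $(x,p)\in\mathcal Y$ such that $x$ is optimal for $(\nu^Q,g^Q)$ and $\dot x=D_ph(t,x,p,\nu^Q_t)$ a.e. We claim that $\mathcal G$ has closed graph. Let $Q^k\to Q$, and let $(x_k,p_k)\in\mathcal G(Q^k)$ converge to $(x,p)$. Then $\dot x_k\to D_ph(t,x,p,\nu^Q_t)$ in $L^1$. Hence this limit is $\dot x$, and $x_k\to x$ in $W^{1,1}$. Lemma \ref{lem:stability} gives $(x,p)\in\mathcal G(Q)$.

Now set
\[
E(Q):=\{Q'\in\mathcal Q\mid\spt Q'\subset\mathcal G(Q)\}.
\]
These sets are convex. The graph of $E$ is closed, because that of $\mathcal G$ is closed and points in the support of a limit are limits of points in the supports. To see that $E(Q)\ne\emptyset$, note that by Lemma \ref{lem:first} every finitely supported probability on $\Om$ is the initial law of some element of $\PP(\mathcal G(Q))$. As $\PP(\mathcal G(Q))$ is compact, the same is true of $m_0$.

Thus there is $Q\in E(Q)$. Let $\eta$ be the law of $x$ under $Q$. By Fubini's theorem and the definition of $\mathcal N$, the law of $(x(t),\dot x(t))$ is $\nu^Q_t$ for a.e.\ $t$. So $(\eta,\nu^Q)$ is the required weak equilibrium.
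\end{proof}

\subsection{Existence of a mild solution}

\begin{thm}[Existence]\label{thm:existence}
Let $\Omega$ be a bounded $\mathcal C^{1,1}$ domain, let (L-i)--(L-iii) and (T) hold, and assume $\alpha(l)>0$. Then for every $m_0\in\PP(\Om)$ there is a mild solution. Its equilibrium is carried by $\Gamma^K$, with $K$ as in Theorem \ref{thm:regularity}.
\end{thm}

\begin{proof}
Let $(\eta^\epsilon,\nu^\epsilon)$ be given by Lemma \ref{lem:weak}. By Theorem \ref{thm:regularity}, $\eta^\epsilon\in\PP(\Gamma^K)$ with $K$ independent of $\epsilon$. We may take $\nu^\epsilon_t=(e_t)_\#\eta^\epsilon$ for all $t$, and these flows are $(K_1+K_2)$-Lipschitz.

Along a sequence $\epsilon\to0$ we have $\eta^\epsilon\to\eta$ in $\PP(\Gamma^K)$. Then $\nu^\epsilon_t\to\nu_t:=(e_t)_\#\eta$ uniformly in $t$, and $\frac1\epsilon\int_{T-\epsilon}^T\nu^\epsilon_t\,dt\to\nu_T$. So the terminal costs converge uniformly on $\Om$ to $g:=l_T(\cdot,\nu_T)$. By Lemma \ref{lem:stability}, all paths in $\spt\eta^\epsilon$ are optimal for their own data. Each path in $\spt\eta$ is a $\mathcal C^1$ limit of such paths, so by the same lemma it is optimal for $(\nu,g)$. Thus $\eta$ is a constrained equilibrium, and $m$ is Lipschitz in time.

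It remains to check that $V$ is continuous. Let $(t,x)$ and $(s,y)$ be such that $\delta:=|t-s|+|x-y|$ is small and positive. If $t+2\delta\ge T$, both values are within $C\delta$ of $g(x)$, because optimal paths have speed at most $R$. Otherwise, let $\gamma$ be optimal from $(t,x)$. Go from $y$ to $x$ during $[s,t+2\delta]$ along the arc \eqref{eq:arc}, which takes bounded speed, and then follow $\gamma(\cdot-2\delta)$ until time $T$. This gives
\[
V(s,y)\le V(t,x)+C\delta+T\omega(2\delta),
\]
where $\omega$ is a modulus of continuity of $(t,x,v)\mapsto l(t,x,v,\nu_t)$ on $[0,T]\times\Om\times\bar B_R$. Exchanging the two points finishes the proof.
\end{proof}

\begin{remark}
The margin was used only through Lemma \ref{lem:compare}. For Theorems \ref{thm:regularity} and \ref{thm:existence}, it is therefore enough that \eqref{eq:margin} hold, with some $\alpha>0$, for the impacts with $|U^\pm|\le c(C_0+3R)$.
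\end{remark}

\subsection{The mean field game system}

At boundary points, differentiability is understood relative to $[0,T]\times\Om$. The differential is unique, because $\Omega$ satisfies an interior ball condition.

\begin{thm}[Mild solutions solve the system]\label{thm:pde}
Assume (L-i)--(L-iii) and (T). Let $(V,m)$ be a mild solution with flow $\nu$, and let $\Sigma:=\{(t,x)\mid0<t<T,\ x\in\spt m_t\}$.
\begin{enumerate}[(i)]
\item $V$ is a constrained viscosity solution of the first equation in \eqref{eq:system}, that is, a subsolution in $(0,T)\times\Omega$ and a supersolution in $(0,T)\times\Om$.
\item $V$ is differentiable at every point of $\Sigma$, and that equation holds classically there.
\item The third equation in \eqref{eq:system} holds for every $t\in(0,T)$. The second holds in the sense of distributions on $(0,T)\times\R^d$.
\item For each $\delta>0$, $DV$ is $\frac12$-H\"older continuous on $\Sigma\cap\{\delta\le t\le T-\delta\}$.
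\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is the usual consequence of dynamic programming \cite{Son86}. If $V-\varphi$ has an interior local maximum, with $\varphi\in\mathcal C^1$, then testing with straight lines gives $-\partial_t\varphi-D\varphi\cdot v-l\le0$ there for all $v$. If $V-\varphi$ has a local minimum at $(t,x)$ relative to $(0,T)\times\Om$, then along an optimal path $\gamma$ from $(t,x)$, for small $\tau$,
\[
0\ge\int_t^{t+\tau}\big(l+\partial_t\varphi+D\varphi\cdot\dot\gamma\big)\,ds\ge\int_t^{t+\tau}\big(\partial_t\varphi-h(s,\gamma,-D\varphi,\nu_s)\big)\,ds .
\]
We divide by $\tau$ and let $\tau\to0$.

For the other parts, let $\eta\in\PP(\Gamma^K)$ be the equilibrium. Constants may now depend on $K$. By compactness, $\spt m_t=\{\gamma(t)\mid\gamma\in\spt\eta\}$. Fix $\gamma\in\spt\eta$. It is optimal, and its momentum $p(t)=D_vl(t,\gamma,\dot\gamma,\nu_t)$ is $C$-Lipschitz. We claim that
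\begin{equation}\label{eq:twosided}
\big|V(t,y)-V(t,\gamma(t))+p(t)\cdot(y-\gamma(t))\big|\le C|y-\gamma(t)|^{3/2}
\end{equation}
whenever $y\in\Om$ and $\tau:=|y-\gamma(t)|^{1/2}\le\min\{t,T-t,\tau_0\}$, where $\tau_0>0$ is a small constant.

Join $y$ to $\gamma(t+\tau)$ during $[t,t+\tau]$ by the arc \eqref{eq:arc}, and write this path as $\gamma+\xi$. Since $\gamma(t+\tau)-y=\tau\dot\gamma(t)+O(\tau^2)$, its velocity is $\dot\gamma(t)+O(\tau)$. Hence $|\dot\xi|\le C\tau$ and $|\xi|\le C\tau^2$. By (L-i) and (L-ii), its running cost minus that of $\gamma$ is
\[
\int_t^{t+\tau}p(s)\cdot\dot\xi(s)\,ds+O(\tau^3)=-p(t)\cdot(y-\gamma(t))+O(\tau^3).
\]
By dynamic programming, this quantity bounds $V(t,y)-V(t,\gamma(t))$ from above. Next, join $\gamma(t-\tau)$ to $y$ during $[t-\tau,t]$ in the same way. The difference of running costs is now $p(t)\cdot(y-\gamma(t))+O(\tau^3)$. Since $\gamma$ is optimal from time $t-\tau$, this quantity bounds $V(t,\gamma(t))-V(t,y)$ from above. The claim follows.

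Use \eqref{eq:twosided} at times $s$ near $t$, together with $V(s,\gamma(s))=V(t,\gamma(t))-\int_t^sl$. We find that $V$ is differentiable at $(t,\gamma(t))$, with
\[
DV=-p(t),\qquad\partial_tV=p(t)\cdot\dot\gamma(t)-l(t,\gamma(t),\dot\gamma(t),\nu_t)=h(t,\gamma(t),p(t),\nu_t).
\]
This proves (ii). It also shows that $\dot\gamma(t)=D_ph(t,\gamma(t),-DV(t,\gamma(t)),\nu_t)$ for all $\gamma\in\spt\eta$, which gives the third equation. The second follows by integrating $\frac d{dt}\varphi(t,\gamma(t))$ with respect to $dt\,\eta(d\gamma)$, for a test function $\varphi$.

For (iv), let $x,x'\in\spt m_t$, with $\rho:=|x-x'|$ small. Applying \eqref{eq:twosided} at both points gives
\[
\big|\big(DV(t,x)-DV(t,x')\big)\cdot(y-x)\big|\le C\rho^{3/2},\qquad y\in\Om\cap B_\rho(x).
\]
This set contains a ball of radius $\rho/4$, so $|DV(t,x)-DV(t,x')|\le C\rho^{1/2}$. For larger $\rho$ we use that $DV$ is bounded on $\Sigma$. Points at different times are compared by moving one of them along its path, on which $\gamma$ and $p$ are Lipschitz.
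\end{proof}

\begin{remark}
The exponent $\frac12$ cannot be raised, even without interaction. Take $\Omega=(0,1)$, $T=2$, $l=\frac12v^2+x$ on $\Om$, $l_T=0$, and $m_0$ uniform. The problem is convex, and its optimal paths are $x(t)=\frac12\big((\sqrt{2x_0}-t)^+\big)^2$. So $DV=\sqrt{2x}$ on $\spt m_t=[0,\frac12(\sqrt2-t)^2]$ for $0<t<\sqrt2$.
\end{remark}

\section{Sharpness of the condition}

\subsection{The margin as a distance to irregularity}

Call $\tilde l$ an \emph{$\epsilon$-perturbation} of $l$ if it satisfies (L-i)--(L-iii), possibly with a larger $C_0$, and
\[
\tilde l(t,x,v,\nu)=l(t,x,v,\nu)+a(t,x,\nu)\cdot v+F(t,x),\qquad|a(t,x,\nu)-a(t,x,\nu')|\le\epsilon\,\dd(\nu,\nu').
\]

\begin{thm}\label{thm:radius}
Let $l$ satisfy (L-i)--(L-iii).
\begin{enumerate}[(i)]
\item If $\epsilon<\alpha(l)$, then every weak equilibrium of every $\epsilon$-perturbation of $l$ is concentrated on some $\Gamma^K$.
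\item If $d\ge2$ and $\epsilon>\alpha(l)$, then some $\epsilon$-perturbation of $l$ has a weak equilibrium, with finitely many paths and a smooth terminal cost, whose flow jumps at a time in $(0,T)$.
\end{enumerate}
\end{thm}

\begin{proof}
An $\epsilon$-perturbation changes each residual by at most $\epsilon\,\dd(\nu^-,\nu^+)$. So $\alpha(\tilde l)\ge\alpha(l)-\epsilon$, and (i) follows from Theorem \ref{thm:regularity}. We prove (ii).

\textit{Step 1 (a finite impact).} Choose an impact $(t_0,X,U^\pm,\lambda)$ with $\|\mathbf r\|_\infty<\epsilon\,\dd(\nu^-,\nu^+)$. This strict inequality survives uniformly small changes of all the variables. We may therefore assume that $0<t_0<T$, and that $(X,U^\pm,\lambda)$ takes finitely many values $(x_i,u_i^\pm,\lambda_i)$, with probabilities $\pi_i>0$.

If $\lambda_i=0$, move $x_i$ slightly into $\Omega$. If $\lambda_i>0$, change $u_i^\pm$ slightly so that
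\begin{equation}\label{eq:strict}
\nn(x_i)\cdot u_i^->0>\nn(x_i)\cdot u_i^+ .
\end{equation}
Since $d\ge2$, $\partial\Omega$ has no isolated points. A further small displacement thus makes the $x_i$ distinct, while keeping these properties. Let $\mathbf r_i$ be the values of the residual of the resulting impact.

\textit{Step 2 (the paths).} Take $\rho>0$ such that the balls $B_{4\rho}(x_i)$ are disjoint. Take smooth functions $\chi_i:\R^d\to[0,1]$, supported in these balls and equal to $1$ on $\bar B_{3\rho}(x_i)$. Define
\[
\gamma_i(t):=x_i+\theta\tanh\Big(\frac{t-t_0}\theta\Big)u_i^\pm\qquad\text{for }\pm(t-t_0)\ge0 .
\]
For small $\theta>0$, $\gamma_i$ stays in $\Om\cap B_\rho(x_i)$, by \eqref{eq:taylorb} and \eqref{eq:strict}. Let $\eta:=\sum\pi_i\delta_{\gamma_i}$ and $\nu_t:=\sum\pi_i\delta_{(\gamma_i(t),\dot\gamma_i(t))}$, using right derivatives at $t_0$. This flow is Lipschitz on each side of $t_0$, where it jumps from $\nu^-$ to $\nu^+$.

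\textit{Step 3 (the perturbation).} Let $\phi(\nu):=\min\{1,\dd(\nu,\nu^-)/\dd(\nu^+,\nu^-)\}$, and put
\begin{align*}
p_i(t)&:=\int_0^tD_xl(s,\gamma_i,\dot\gamma_i,\nu_s)\,ds+\mathbf 1_{\{t\ge t_0\}}\lambda_i\nn(x_i),\\
q_i(t)&:=p_i(t)-D_vl(t,\gamma_i(t),\dot\gamma_i(t),\nu_t)+\phi(\nu_t)\,\mathbf r_i .
\end{align*}
By the definition of $\mathbf r_i$, the jumps in $q_i$ at $t_0$ cancel. So $q_i$ is Lipschitz on $[0,T]$.

Let $\omega$ be a continuous nondecreasing modulus of continuity of $x\mapsto D_xl(t,x,\dot\gamma_i(t),\nu_t)$ on $\bar B_{4\rho}(x_i)$, valid for all $t$ and $i$, with $\omega(0)=0$ and $\omega(s)\ge s$. Put $\Theta(s):=\int_0^s\omega$. Then $\Theta(s)\ge s^2/2$, and $\xi\mapsto\Theta(|\xi|)$ is $\mathcal C^1$. For $A>1$ define
\begin{gather*}
a(t,x,\nu):=\sum_i\chi_i(x)\big(q_i(t)-\phi(\nu)\mathbf r_i\big),\qquad F(t,x):=A\sum_i\chi_i(x)\,\Theta(|x-\gamma_i(t)|),\\
g(x):=-\sum_i\chi_i(x)\,p_i(T)\cdot x .
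\end{gather*}
Since $|\mathbf r_i|<\epsilon\,\dd(\nu^-,\nu^+)$, the function $\tilde l:=l+a\cdot v+F$ is an $\epsilon$-perturbation of $l$. After enlarging $C_0$, $g$ is admissible.

\textit{Step 4 (optimality).} We show that each $\gamma_i$ is optimal when $A$ is large. Below, $C$ does not depend on $A$, and $\tilde J$ is the cost for $\tilde l$, $\nu$ and $g$. Let $y$ be an optimal path from $\gamma_i(0)$, and let $\xi:=y-\gamma_i$. As $\tilde J[\gamma_i]$ does not depend on $A$,
\[
\int_0^T\big(|\dot\xi|^2+F(t,y)\big)\,dt\le C .
\]
If $|\xi|$ reached $2\rho$, it would spend a time at least $\rho^2/C$ in $[\rho,2\rho]$, and $F(t,y)\ge A\rho^2/2$ during that time. So for large $A$ we have $|\xi|\le2\rho$, and hence $\chi_i(y)=1$ throughout.

By (L-ii), (L-iii) and the choice of $\omega$, with the derivatives of $l$ evaluated along $\gamma_i$,
\[
l(t,y,\dot y,\nu_t)-l(t,\gamma_i,\dot\gamma_i,\nu_t)\ge D_xl\cdot\xi+D_vl\cdot\dot\xi-\Theta(|\xi|)-C|\xi||\dot\xi|+\tfrac1{2c}|\dot\xi|^2 .
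\]
Along $\gamma_i$ we have $D_vl+a=p_i$. The terms of $\tilde J[y]-\tilde J[\gamma_i]$ that are linear in $\xi$ therefore add up to
\[
\int_0^T\big(D_xl\cdot\xi+p_i\cdot\dot\xi\big)\,dt-p_i(T)\cdot\xi(T)=-\lambda_i\nn(x_i)\cdot\xi(t_0).
\]
By \eqref{eq:taylorb} and $y(t_0)\in\Om$, this is at least $-C|\xi(t_0)|^2\ge-2C\int_0^T|\xi||\dot\xi|\,dt$. Altogether,
\[
\tilde J[y]-\tilde J[\gamma_i]\ge\int_0^T\Big(\frac1{2c}|\dot\xi|^2-C|\xi||\dot\xi|+\frac{A-1}2|\xi|^2\Big)dt\ge0
\]
for large $A$. Thus $(\eta,\nu)$ is a weak equilibrium.
\end{proof}

\subsection{Unconstrained solvability does not give a mild solution}

Let $d=2$ and $k\ge0$. Subscripts $1,2$ now denote coordinates. Define
\[
\Phi_k(w):=\big(w_1+k\tanh(w_2-\tanh w_1),\ w_2-\tanh w_1\big),\qquad\Psi_k(w):=\Phi_k(w)-w .
\]
The map $\Psi_k$ is bounded and Lipschitz. The map $\Phi_k$ is a composition of two shears, and it has a Lipschitz inverse: $p=\Phi_k(w)$ if and only if
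\begin{equation}\label{eq:inverse}
w_1=p_1-k\tanh p_2,\qquad w_2=p_2+\tanh w_1 .
\end{equation}
Consider
\[
l_k(x,v,\nu):=\tfrac12|v|^2+v\cdot\Psi_k\Big(\int_Mw\,\nu(dy\,dw)\Big)+x_1 .
\]
Linear functions of $x$ are understood to be cut off outside a neighbourhood of $\Om$. Then $l_k$ satisfies (L-i)--(L-iii).

\begin{thm}\label{thm:example}
\leavevmode
\begin{enumerate}[(i)]
\item For every $k\ge0$ and every domain, $\alpha_0(l_k)>0$.
\item If $k<1$, then $\alpha(l_k)>0$. Hence a mild solution exists for every bounded $\mathcal C^{1,1}$ domain, every $T$, every $l_T$ satisfying (T), and every $m_0$.
\item If $k\ge1$ and $T\ge2k$, there is a smooth bounded convex domain, with $0\in\partial\Omega$, for which the game with $l_T(x)=x_2-\frac T2x_1$ and $m_0=\delta_0$ has no mild solution.
\end{enumerate}
\end{thm}

\begin{proof}
We use the notation of Proposition \ref{prop:examples}, and put $w^\pm:=\E U^\pm$. Then
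\[
\Pi=\Delta+\Psi_k(w^+)-\Psi_k(w^-),\qquad\E\Pi=\Phi_k(w^+)-\Phi_k(w^-).
\]
The second identity gives $|w^+-w^-|\le C\|\Pi\|_\infty$. The first then gives $|\Delta|\le C\|\Pi\|_\infty$, which proves (i).

For (ii), we have
\[
\E[\Pi\cdot\Delta]=\E|\Delta-\E\Delta|^2+\big(\Phi_k(w^+)-\Phi_k(w^-)\big)\cdot(w^+-w^-).
\]
With $A:=\tanh'(w_1)\in(0,1]$ and $B:=k\tanh'(w_2-\tanh w_1)\in[0,k]$, one computes
\[
D\Phi_k(w)z\cdot z=\Big(z_2+\frac{B-A}2z_1\Big)^2+\Big(1-\frac{(A+B)^2}4\Big)z_1^2 .
\]
This form is uniformly positive definite when $k<1$. So Proposition \ref{prop:examples}(i) and Theorem \ref{thm:existence} apply.

We turn to (iii). The constant path at $0$ has cost zero, and $\Psi_k$ is bounded. Hence every path from $0$ with nonpositive cost stays in a ball $B_\rho(0)$, where $\rho$ depends only on $k$ and $T$. Let $\Omega$ be a smooth bounded convex domain that coincides with $\{x_2>0\}$ inside $B_{\rho+1}(0)$.

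Suppose that $\eta$ is a constrained equilibrium. The individual problem is strictly convex, so $\eta=\delta_x$ for a single path $x$, whose velocity is Lipschitz. Its momentum is $p=\Phi_k(\dot x)$. At its contact points $\nn=(0,-1)$, so \eqref{eq:p} reads
\begin{equation}\label{eq:pexample}
p_1(t)=t-\tfrac T2,\qquad p_2(t)=-1+\mu((t,T]),\qquad0<t<T .
\end{equation}

We claim that $x_2\equiv0$. Otherwise, consider a component of $\{t\mid x_2(t)>0\}$. On it $p_2$ is constant, so $\dot x_2$ is strictly increasing, by \eqref{eq:inverse} and \eqref{eq:pexample}. At its left endpoint $t_1$ we have $x_2=0$ and $\dot x_2\ge0$. Thus $\dot x_2>0$ on the component, which must then be $(t_1,T]$. But in that case $\mu((t_1,T])=0$. So $p_2=-1$ and $\dot x_2=-1+\tanh\dot x_1<0$ on $(t_1,T)$, a contradiction.

The first equation in \eqref{eq:pexample} now becomes
\begin{equation}\label{eq:fold}
\dot x_1(t)-k\tanh\big(\tanh\dot x_1(t)\big)=t-\tfrac T2,\qquad0\le t\le T .
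\end{equation}
In particular the continuous function $\dot x_1$ is injective. Since $T\ge2k$, we have $\dot x_1(0)<0<\dot x_1(T)$. So $\dot x_1$ is increasing, and by \eqref{eq:fold} its zero is $T/2$. For $s\ge0$ and $k\ge1$,
\[
s-k\tanh(\tanh s)\le s-\tanh(\tanh s)\le Cs^3 .
\]
Hence, for $t>T/2$,
\[
t-\tfrac T2\le C\dot x_1(t)^3\le CK_2^3\big(t-\tfrac T2\big)^3 .
\]
This is false for $t$ close to $T/2$.
\end{proof}

In this example equation \eqref{eq:static} is uniquely solvable for every $k$, because $\Phi_k$ is invertible. A population that slides along the wall must instead invert $s\mapsto\Phi_k(s,0)_1$, and this map has a Lipschitz inverse only for $k<1$.

\begin{thebibliography}{LLLM26}

\bibitem[AB06]{AB06} C. D. Aliprantis and K. C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem[AGS08]{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

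\bibitem[BEK91]{BEK91} A. Bernard and A. El Kharroubi, R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\R^n$, \emph{Stochastics Stochastics Rep.} 34 (1991).

\bibitem[BGP23]{BGP23} J. F. Bonnans, J. Gianatti and L. Pfeiffer, A Lagrangian approach for aggregative mean field games of controls with mixed and final constraints, \emph{SIAM J. Control Optim.} 61 (2023); arXiv:2103.10743.

\bibitem[CC18]{CC18} P. Cannarsa and R. Capuani, Existence and uniqueness for mean field games with state constraints, in \emph{PDE Models for Multi-Agent Phenomena}, Springer INdAM Ser. 28, 2018.

\bibitem[CCC18]{CCC18} P. Cannarsa, R. Capuani and P. Cardaliaguet, $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games, \emph{Math. Eng.} 1 (2018), 174--203.

\bibitem[CCC21]{CCC21} P. Cannarsa, R. Capuani and P. Cardaliaguet, Mean field games with state constraints: from mild to pointwise solutions of the PDE system, \emph{Calc. Var. Partial Differential Equations} 60 (2021), article 108.

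\bibitem[CL18]{CL18} P. Cardaliaguet and C.-A. Lehalle, Mean field game of controls and an application to trade crowding, \emph{Math. Financ. Econ.} 12 (2018).

\bibitem[CPS92]{CPS92} R. W. Cottle, J.-S. Pang and R. E. Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

\bibitem[DLR03]{DLR03} A. L. Dontchev, A. S. Lewis and R. T. Rockafellar, The radius of metric regularity, \emph{Trans. Amer. Math. Soc.} 355 (2003).

\bibitem[GV16]{GV16} D. A. Gomes and V. K. Voskanyan, Extended deterministic mean-field games, \emph{SIAM J. Control Optim.} 54 (2016).

\bibitem[GM]{GM} J. Graber and S. Mayorga, A note on deterministic mean field games of controls with state constraints: existence of mild solutions, arXiv:2109.11655, version of November 2026.

\bibitem[GR26]{GR26} J. Graber and K. Rosengartner, Ergodic mean field games of controls with state constraints, arXiv:2604.07550.

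\bibitem[Hag79]{Hag79} W. W. Hager, Lipschitz continuity for constrained processes, \emph{SIAM J. Control Optim.} 17 (1979).

\bibitem[HMC06]{HMC06} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).

\bibitem[Kob22]{Kob22} Z. Kobeissi, On classical solutions to the mean field game system of controls, \emph{Comm. Partial Differential Equations} 47 (2022); arXiv:1904.11292.

\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).

\bibitem[LLLM26]{LLLM26} M. Li, H. Liao, X. Liu and C. Mou, On the fixed-point problem in mean field games of control, arXiv:2612.10524.

\bibitem[Mat91]{Mat91} J. N. Mather, Action minimizing invariant measures for positive definite Lagrangian systems, \emph{Math. Z.} 207 (1991).

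\bibitem[MPS26]{MPS26} G. Mazanti, L. Pfeiffer and S. Sadeghi Arjmand, A variational mean field game of controls with free final time and pairwise interactions, arXiv:2602.17447.

\bibitem[SS21]{SS21} F. Santambrogio and W. Shim, A Cucker--Smale inspired deterministic mean field game with velocity interactions, \emph{SIAM J. Control Optim.} 59 (2021); arXiv:2009.07519.

\bibitem[Son86]{Son86} H. M. Soner, Optimal control with state-space constraint I, \emph{SIAM J. Control Optim.} 24 (1986).

\bibitem[TW93]{TW93} L. M. Taylor and R. J. Williams, Existence and uniqueness of semimartingale reflecting Brownian motions in an orthant, \emph{Probab. Theory Related Fields} 96 (1993), 283--317.

\end{thebibliography}

\end{document}
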